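\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,dsfont}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\one}{\mathds{1}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sS}{\mathfrak{S}}
\newcommand{\lin}{\mathfrak{L}}
\newcommand{\outx}{\mathcal{X}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\fO}{\mathrm{O}}
\newcommand{\fP}{\mathrm{P}}
\newcommand{\fQ}{\mathrm{Q}}
\newcommand{\fM}{\mathrm{M}}
\newcommand{\fN}{\mathrm{N}}
\newcommand{\msucc}{\succ_{\mathrm{m}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Comparison of quantum information structures:\\
a short proof of Buscemi's equivalence theorem}
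\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  A bipartite quantum state is called more informative than another if
  it allows an expected payoff at least as large in every statistical
  decision game. Buscemi proved that, for finite-dimensional systems,
  this happens exactly when a statistical morphism takes the first
  state to the second, and that the morphism can be chosen
  trace-preserving on the whole operator space. In this paper we give
  a short, self-contained proof of this theorem. The morphism is
  written down at the outset, by means of a generalized inverse that
  depends on the first state only. A least-squares argument and one
  chain of equalities then yield its properties. No informationally
  complete measurement, dual frame, or trace-norm estimate is needed.
\end{abstract}

\section{Introduction}

An observer who has to act on incomplete knowledge can rank different
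sources of information by the payoffs they allow. In classical
statistics, this ranking is characterized by the
Blackwell-Sherman-Stein (BSS) theorem~\cite{blackwell}: a finite
statistical model does at least as well as another in all decision
problems precisely when some transition matrix turns the first model
into the second.

In quantum theory, Shmaya~\cite{shmaya} introduced the corresponding
ranking of bipartite states, regarded as \emph{information
  structures}. Buscemi~\cite{buscemi} then proved that, in finite
dimensions, Shmaya's ordering is equivalent to the existence of a
\emph{statistical morphism} between the two states, which can be taken
to preserve the trace of every operator. This is the main theorem of
Ref.~\cite{buscemi}, and it contains the finite BSS theorem. An example
by Matsumoto~\cite{matsumoto-ex} shows that statistical morphisms
cannot be replaced in it by positive trace-preserving maps.

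The proofs known to us first show, by separation or minimax, that every
measurement on the less informative system can be reproduced on the
more informative one. They then construct a linear map in one of two
ways. Ref.~\cite{buscemi}, like its later versions for
channels~\cite{degradable,reverse}, takes an informationally complete
measurement whose elements form an operator basis, reproduces it, and
assembles the map from the reproducing measurement and the dual
frame. The reproduction property is then invoked again to show that the
map is a morphism. Matsumoto~\cite{matsumoto} and
Jen\v{c}ov\'a~\cite{jencova} treat statistical models rather than
general bipartite states, and also cover approximate comparison. In
their approach (see Proposition~1 of Ref.~\cite{jencova}), the map is
prescribed on the states of the model, and a trace-norm inequality,
derived from binary decision problems, shows that it is well defined.
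This gives a morphism on the linear span of the model.

Our purpose is to prove the full theorem without either construction.
We regard the two states as linear maps $\mR$ and $\mS$, and define the
dual of the morphism as
\[
  \mL^*=\mG\mS,\qquad\text{where}\qquad
  \mR\mG\mR=\mR,\quad \mG\mR(\one)=\one.
\]
Such a generalized inverse $\mG$ always exists, so the definition uses
no hypothesis and no special measurement, and there is no consistency
to check. If the measurement $\fP$ reproduces $\fN$, that is,
$\mR(\fP)=\mS(\fN)$, then
\[
  \mR\mL^*(\fN)=\mR\mG\mR(\fP)=\mR(\fP)=\mS(\fN).
\]
This line shows at once that $\mL^*$ takes measurements to
measurements, up to statistical equivalence, and that $\mL$ takes the
first state to the second.

Both ingredients have precedents. The reproduction property is Shmaya's
lemma~\cite{shmaya}. We prove it in full by the classical nearest-point
argument, which underlies the separation theorem, Blackwell's
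approachability theorem~\cite{approach}, and Gilbert's
algorithm~\cite{gilbert}; no novelty is claimed for this step. The
closest precedent for our formula is Lemma~1 of Dall'Arno, Buscemi, and
Scarani~\cite{dbs}. For families of states, they use $\mR^+\mS$, with
$\mR^+$ the Moore-Penrose inverse, to obtain a positive unital map,
under the additional hypotheses that $\mR^+\mR$ preserves effects and
fixes the identity. Generalized inverses have also been used to
construct trace-preserving or unital propagators of non-invertible
dynamics~\cite{chakraborty,settimo}. Our contribution is the
observation that, for statistical morphisms, the first of those two
hypotheses is unnecessary and the second can always be met by the
choice of the inverse, so that the formula proves Buscemi's theorem in
general.

Sections~\ref{sec:defs} and~\ref{sec:morph} recall the definitions of
Refs.~\cite{shmaya,buscemi} and express them in terms of $\mR$ and
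$\mS$. The theorem is proved in Section~\ref{sec:main} and specialized
to statistical models in Section~\ref{sec:bss}. Some closing comments
are given in Section~\ref{sec:concl}.

\section{The formulation in quantum theory}\label{sec:defs}

Throughout, Hilbert spaces have finite dimension and decision sets
$\outx$ are finite and non-empty. We write $\lin(\sH)$ for the space of
operators on $\sH$; it is spanned by the operators $E$ with
$0\le E\le\one$. A POVM is a family $\fP=(P^i;i\in\outx)$ of positive
operators summing to $\one$. The POVM's with a given decision set form
a compact convex set.

Linear maps act on families of operators entry by entry, and their
composition is written as a product. The dual of a linear map $\mL$ is
defined by $\Tr[\mL^*(Y)X]=\Tr[Y\mL(X)]$. Thus $\mL^*$ determines
$\mL$, and $\mL$ is trace-preserving if and only if $\mL^*(\one)=\one$.

\begin{definition}[Information Structures and Games]
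  A \emph{quantum information structure} is a density matrix
  $\rho_{AB}$ on $\sH_A\otimes\sH_B$. A \emph{game} is given by a
  family $\fO=(O^i;i\in\outx)$ of self-adjoint payoff operators on
  $\sH_A$. A strategy is a POVM $\fP=(P^i;i\in\outx)$ on $\sH_B$, and
  the maximum expected payoff is
  \begin{equation}
    \$(\rho_{AB},\fO):=\max_{\fP}\sum_{i\in\outx}
    \Tr[(O^i\otimes P^i)\rho_{AB}].
  \end{equation}
\end{definition}

\begin{definition}[Information Ordering]
  We call $\rho_{AB}$ \emph{always more informative than}
  $\sigma_{AB'}$, and write $\rho_{AB}\supset_A\sigma_{AB'}$, if
  $\$(\rho_{AB},\fO)\ge\$(\sigma_{AB'},\fO)$ for all decision sets and
  all games $\fO$.
\end{definition}

To the structures $\rho_{AB}$ and $\sigma_{AB'}$ we associate the
linear maps $\mR:\lin(\sH_B)\to\lin(\sH_A)$ and
$\mS:\lin(\sH_{B'})\to\lin(\sH_A)$ given by
\begin{equation}
  \mR(X):=\Tr_B[(\one\otimes X)\rho_{AB}],\qquad
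  \mS(Y):=\Tr_{B'}[(\one\otimes Y)\sigma_{AB'}].
\end{equation}
Both preserve self-adjointness. The games with a given decision set
form a real Euclidean space, with inner product
$\langle\fO,\mathrm{T}\rangle:=\sum_i\Tr[O^iT^i]$ and norm
$\|\cdot\|$. In this notation,
\begin{equation}\label{eq:payoff}
  \$(\rho_{AB},\fO)=\max_{\fP}\,\langle\fO,\mR(\fP)\rangle,\qquad
  \$(\sigma_{AB'},\fO)=\max_{\fQ}\,\langle\fO,\mS(\fQ)\rangle,
\end{equation}
where $\fP$ and $\fQ$ range over the POVM's on $\sH_B$ and $\sH_{B'}$,
respectively.

\section{Statistical morphisms and m-sufficiency}\label{sec:morph}

\begin{definition}[State Spaces and Tests]
  For $0\le E\le\one_A$, consider the positive operator
  $\rho_{B|E}:=\Tr_A[(E\otimes\one)\rho_{AB}]$. The \emph{state space}
  $\sS_B(\rho)$ consists of the states $\rho_{B|E}/\Tr[\rho_{B|E}]$
  with $\rho_{B|E}\neq0$. A family $\fM=(M^i;i\in\outx)$ in
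  $\lin(\sH_B)$ is a \emph{test} on $\sS_B(\rho)$ if some POVM $\fP$
  satisfies $\Tr[M^i\omega]=\Tr[P^i\omega]$ for all $i\in\outx$ and all
  $\omega\in\sS_B(\rho)$. The same definitions apply to $\sigma_{AB'}$.
\end{definition}

\begin{definition}[Statistical Morphisms and m-sufficiency]
  A linear map $\mL:\lin(\sH_B)\to\lin(\sH_{B'})$ induces a
  \emph{statistical morphism} from $\sS_B(\rho)$ to $\sS_{B'}(\sigma)$
  if
  \begin{enumerate}
  \item $\mL$ maps $\sS_B(\rho)$ into $\sS_{B'}(\sigma)$;
  \item $\mL^*$ maps tests on $\sS_{B'}(\sigma)$ to tests on
    $\sS_B(\rho)$.
  \end{enumerate}
  We call $\rho_{AB}$ \emph{m-sufficient for} $\sigma_{AB'}$, and write
  $\rho_{AB}\msucc\sigma_{AB'}$, if
  $\sigma_{AB'}=(\id_A\otimes\mL)(\rho_{AB})$ for some such $\mL$.
\end{definition}

These notions translate into our notation as follows:

\begin{proposition}\label{prop:dict}
  \textup{(a)} A family $\fM$ is a test on $\sS_B(\rho)$ if and only if
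  $\mR(\fM)=\mR(\fP)$ for some POVM $\fP$, and likewise for
  $\sS_{B'}(\sigma)$ and $\mS$.

  \textup{(b)} A linear map $\mL$ satisfies
  $\sigma_{AB'}=(\id_A\otimes\mL)(\rho_{AB})$ if and only if
  $\mS=\mR\mL^*$.
\end{proposition}

\begin{proof}
  (a) We have $\Tr[X\rho_{B|E}]=\Tr[E\,\mR(X)]$, and the operators $E$
  span $\lin(\sH_A)$. Hence $X$ has zero expectation on all of
  $\sS_B(\rho)$ if and only if $\mR(X)=0$. Take $X=M^i-P^i$.

  (b) Both equations say that
  $\Tr[(O\otimes Y)\sigma_{AB'}]=\Tr[(O\otimes\mL^*(Y))\rho_{AB}]$ for
  all $O\in\lin(\sH_A)$ and $Y\in\lin(\sH_{B'})$.
\end{proof}

\section{The fundamental equivalence relation}\label{sec:main}

We can now state the theorem.

\begin{theorem}[Buscemi~\cite{buscemi}]\label{thm:main}
  For any two finite-dimensional quantum information structures
  $\rho_{AB}$ and $\sigma_{AB'}$,
  \begin{equation}
    \rho_{AB}\msucc\sigma_{AB'}\quad\Longleftrightarrow\quad
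    \rho_{AB}\supset_A\sigma_{AB'}.
  \end{equation}
  When these conditions hold, the statistical morphism can be induced
  by a map that preserves the trace on all of $\lin(\sH_B)$.
\end{theorem}

The ordering enters through the following lemma. Its proof consists in
approximating a measurement as well as possible, and then using the
error as a game.

\begin{lemma}[Shmaya~\cite{shmaya}]\label{lem}
  If $\rho_{AB}\supset_A\sigma_{AB'}$, then for every test $\fN$ on
  $\sS_{B'}(\sigma)$ there is a POVM $\fP$ on $\sH_B$ with
  $\mR(\fP)=\mS(\fN)$.
\end{lemma}

\begin{proof}
  By Proposition~\ref{prop:dict}(a), we may assume that $\fN$ is a
  POVM. By compactness, some POVM $\fP$ minimizes the norm of
  $\fO:=\mS(\fN)-\mR(\fP)$. For any POVM $\fP'$ and $t\in[0,1]$, the
  POVM $(1-t)\fP+t\fP'$ has squared error
  $\|\fO-t\,\mR(\fP'-\fP)\|^2$. Its derivative at $t=0$ cannot be
  negative, so $\langle\fO,\mR(\fP'-\fP)\rangle\le0$. Thus $\fP$ is an
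  optimal strategy in the game $\fO$, and
  \[
    \|\fO\|^2=\langle\fO,\mS(\fN)\rangle-\langle\fO,\mR(\fP)\rangle
    \le\$(\sigma_{AB'},\fO)-\$(\rho_{AB},\fO)\le0.\qedhere
  \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Suppose that $\rho_{AB}\msucc\sigma_{AB'}$ by means of $\mL$. For
  every POVM $\fQ$ on $\sH_{B'}$, the family $\mL^*(\fQ)$ is a test, so
  Proposition~\ref{prop:dict} gives a POVM $\fP$ with
  $\mS(\fQ)=\mR\mL^*(\fQ)=\mR(\fP)$. By Eq.~\eqref{eq:payoff},
  $\rho_{AB}\supset_A\sigma_{AB'}$.

  For the converse, we first write down the map. Since $\mR(\one)$ has
  trace one, it is non-zero, and the range of $\mR$ has a basis
  $\mR(X_1),\dots,\mR(X_m)$ with $X_1=\one$. Let
  $\mG:\lin(\sH_A)\to\lin(\sH_B)$ be any linear map sending each
  $\mR(X_j)$ to $X_j$. Then
  \begin{equation}\label{eq:G}
    \mR\mG\mR=\mR,\qquad\mG\mR(\one)=\one,
  \end{equation}
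  and we define $\mL$ by $\mL^*:=\mG\mS$.

  Now suppose that $\rho_{AB}\supset_A\sigma_{AB'}$. For any test $\fN$
  on $\sS_{B'}(\sigma)$, the POVM $\fP$ of Lemma~\ref{lem} satisfies
  \begin{equation}\label{eq:chain}
    \mR\mL^*(\fN)=\mR\mG\mR(\fP)=\mR(\fP)=\mS(\fN).
  \end{equation}
  The first and third terms show that $\mL^*(\fN)$ is a test, by
  Proposition~\ref{prop:dict}(a). The first and last terms show that
  $\mR\mL^*=\mS$, because the elements of the POVM's $(E,\one-E)$ span
  $\lin(\sH_{B'})$. By Proposition~\ref{prop:dict}(b), this means
  $\sigma_{AB'}=(\id_A\otimes\mL)(\rho_{AB})$.

  For a one-element decision set, Lemma~\ref{lem} reads
  $\mS(\one)=\mR(\one)$. Hence $\mL^*(\one)=\mG\mR(\one)=\one$, and
  $\mL$ is trace-preserving. Finally,
  $\sigma_{AB'}=(\id_A\otimes\mL)(\rho_{AB})$ gives
  $\mL(\rho_{B|E})=\sigma_{B'|E}$. As traces are preserved, normalizing
  shows that $\mL$ maps $\sS_B(\rho)$ into $\sS_{B'}(\sigma)$.
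\end{proof}

\begin{remark}[Closed form]
  Any $\mG$ satisfying Eq.~\eqref{eq:G} will do. With
  $\rho_A=\mR(\one)$, one such map is
  \begin{equation}
    \mG(T)=\Tr[T]\,\one+\mR^+\bigl(T-\Tr[T]\,\rho_A\bigr),
  \end{equation}
  because $\mR\mR^+$ is the identity on the range of $\mR$. The
  Moore-Penrose inverse alone is not enough: for
  $\rho_{AB}=\rho_A\otimes|0\rangle\langle0|$, one finds
  $\mR^+\mR(\one)=|0\rangle\langle0|$. Notice that a single $\mG$
  serves for all structures $\sigma_{AB'}$ less informative than
  $\rho_{AB}$, and that the resulting morphism depends linearly on
  $\sigma_{AB'}$.
\end{remark}

\begin{remark}[A fixed number of decisions]
  Suppose that the payoffs are compared only in games with $k$
  decisions, for one $k\ge2$. The proof of Lemma~\ref{lem} still
  applies to tests with $k$ outcomes, including
  $(E,\one-E,0,\dots,0)$, and summing over the outcomes of this POVM
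  gives $\mS(\one)=\mR(\one)$. Hence the same $\mL$ is
  trace-preserving, takes $\rho_{AB}$ to $\sigma_{AB'}$, and has a dual
  that maps $k$-outcome tests to tests. For statistical models, and on
  their linear span, these are the $k$-statistical morphisms of
  Refs.~\cite{matsumoto,jencova}. By contrast, the construction of
  Ref.~\cite{buscemi} uses games with $(\dim\sH_{B'})^2$ decisions
  already to define the map.
\end{remark}

\section{The Blackwell-Sherman-Stein theorem as a special
  case}\label{sec:bss}

For completeness, we recall from Ref.~\cite{buscemi} how statistical
models fit into this picture. A quantum statistical model is a finite
family $(\rho_\theta;\theta\in\Theta)$ of density matrices. Its value
for a payoff function $\ell:\Theta\times\outx\to\mathbb{R}$ is the
maximum over POVM's of
$|\Theta|^{-1}\sum_{\theta,i}\ell(\theta,i)\Tr[\rho_\theta P^i]$. Tests
and statistical morphisms are defined as before, with the set
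$\{\rho_\theta\}$ as state space.

\begin{proposition}[Non-commutative BSS Theorem~\cite{buscemi}]
  The value of $(\rho_\theta)$ is at least that of $(\sigma_\theta)$,
  for every $\outx$ and $\ell$, if and only if some statistical
  morphism takes $\rho_\theta$ to $\sigma_\theta$ for all $\theta$. If
  the states $\sigma_\theta$ commute, the morphism can be chosen
  completely positive and trace-preserving.
\end{proposition}

\begin{proof}
  Put $\rho_{AB}=|\Theta|^{-1}\sum_\theta
  |\theta\rangle\langle\theta|\otimes\rho_\theta$, and define
  $\sigma_{AB'}$ similarly. Then $\$(\rho_{AB},\fO)$ is the value of
  the model for $\ell(\theta,i)=\langle\theta|O^i|\theta\rangle$. The
  state space $\sS_B(\rho)$ is the convex hull of $\{\rho_\theta\}$,
  and so has the same tests. The equation
  $\sigma_{AB'}=(\id_A\otimes\mL)(\rho_{AB})$ says that
  $\mL(\rho_\theta)=\sigma_\theta$ for all $\theta$. The first claim is
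  therefore an instance of Theorem~\ref{thm:main}.

  For the second, let $\{|i\rangle\}$ be a common orthonormal
  eigenbasis of the states $\sigma_\theta$. Lemma~\ref{lem} gives a
  POVM with $\Tr[\rho_\theta P^i]=\langle i|\sigma_\theta|i\rangle$.
  The completely positive, trace-preserving map
  $X\mapsto\sum_i\Tr[XP^i]\,|i\rangle\langle i|$ then takes
  $\rho_\theta$ to $\sigma_\theta$.
\end{proof}

If the states $\rho_\theta$ also commute, with common orthonormal
eigenbasis $\{|\delta\rangle\}$, the numbers
$\langle\delta|P^i|\delta\rangle$ form the transition matrix of the
classical BSS theorem.

\section{Conclusions}\label{sec:concl}

We proved Buscemi's equivalence for finite-dimensional information
structures, including trace preservation on the whole space, by
minimizing a distance and completing a basis. The morphism itself comes
from linear algebra alone, and the comparison of payoffs serves only to
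verify its properties.

We note in closing that the proof uses very little of quantum theory.
What matters is that measurements with a given number of outcomes form
a compact convex set, that their elements sum to a fixed unit and span
a finite-dimensional space, and that payoffs are bilinear. This agrees
with the remark in Ref.~\cite{buscemi} that the comparison theorem
extends to generalized probabilistic theories.

\end{document}
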